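\documentclass[10pt]{article}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{palatino,amssymb,amsmath,amsthm,enumerate}
\usepackage[linesnumbered,boxed]{algorithm2e}
\DontPrintSemicolon
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\vec{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\nh}[1]{\|#1\|_{\mathcal{H}}}
\newcommand{\boxit}[1]{\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\medskip}

\title{On the Square-Root Relation between Population Covariance\\ and Hessian in Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classical $(\mu,\lambda)$-Evolution Strategy, equipped with nothing but isotropic Gaussian mutations and truncation selection, as it runs on a positive quadratic function with Hessian $\Hs$ and condition number $\kappa$.
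We prove that its population learns the landscape, and that what it learns is $\Hs^{-1/2}$ rather than $\Hs^{-1}$.
In any fixed dimension $n$ and at any fixed ratio $\mu/\lambda$, a population of size nearly linear in $\kappa$ acquires, within $O(\sqrt\kappa)$ generations, a covariance matrix that is a multiple of $\Hs^{-1/2}$ up to constant factors, uniformly over all Hessians.
On the standard ill-conditioned test landscapes we also identify the exact limit.
This learning accelerates the search.
With a geometric step-size schedule the strategy reaches relative accuracy $\eps$ in $O(\sqrt\kappa\log(\kappa/\eps))$ generations, whereas a single-parent strategy with as many offspring may need $\kappa^{1-O(1/n)}$ generations under every step-size rule.
\end{abstract}

\section{Introduction}
Evolution Strategies (ESs) minimize a function on $\R^n$ by perturbing candidate solutions with Gaussian noise and keeping the better ones \cite{BS02}.
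An old belief in the field holds that the selected points carry second-order information, in the form of a covariance matrix proportional to the inverse of the Hessian $\Hs$.
This matters for algorithm design, since the running time of the isotropic $(1+1)$-ES can grow linearly with the condition number $\kappa$ of $\Hs$ \cite{Jag06,Morinaga21}.
It also matters in experiments, where the covariance of selected points is used to measure Hessians \cite{FOCAL}.

For strategies that explicitly adapt a mutation matrix, the belief has been confirmed in several settings: natural gradient methods with infinite populations \cite{Akimoto12,Beyer14}, the Hessian Estimation ES \cite{GK22}, and a variant of the CMA-ES \cite{Gissler24}.
Shir and Yehudayoff \cite{SY}, building on \cite{SRY}, asked whether mutation and selection alone are enough.
They proved that the best of $\lambda$ isotropic samples, drawn around any fixed point, has a covariance that becomes proportional to $\Hs^{-1}$ as $\lambda\to\infty$.
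They also named two limitations. Their sampling point never moves, so no search takes place, and the populations required appear to be enormous.

The present study lets the selected points reproduce.
The result is the original $(\mu,\lambda)$-ES, without recombination or matrix adaptation, whose only memory is its population.
We fix the dimension $n$ and the ratio $\mu/\lambda$, and prove three statements.
\begin{enumerate}[(i)]
\item If $\mu$ exceeds $\kappa$ by a polylogarithmic factor, then after $O(\sqrt\kappa)$ generations the covariance of the parents is within constant factors of a multiple of $\Hs^{-1/2}$. The constants do not depend on $\Hs$ (Theorem~\ref{thm:main}).
\item On the Discus, Cigar and Ellipse landscapes, in any rotation, the relation becomes exact along the flat directions as $\kappa\to\infty$ (Theorem~\ref{thm:exact}).
\item The strategy converges at the accelerated rate of one halving per $O(\sqrt\kappa)$ generations. For $n\ge10$, no step-size rule gives this rate to a $(1,\lambda)$-ES with the same $\lambda$ (Theorem~\ref{thm:accel}).
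\end{enumerate}
Thus landscape learning is inherent to a running ES, and the ES profits from it. The learned matrix, however, has condition number of order $\sqrt\kappa$, so it is far from every multiple of the inverse Hessian.

The square root has a precedent in quantitative genetics.
Kimura \cite{Kimura65} and Lande \cite{Lande80} found it for infinite populations under a fixed stabilizing fitness function, within a Gaussian approximation.
The view of a population's covariance as a preconditioner is also known \cite{OLN20,Grimmer26}.
Finite populations under rank-based selection have been analyzed mainly on spherical, linear or homogeneous landscapes, both in ES theory \cite{Beyer95,JW05,LR26} and in probability \cite{BZ18,BBNP}.
Our contribution is a treatment of finite populations under truncation that is uniform in the conditioning.
Its scope has two limits. The constants grow very rapidly with $n$, and the acceleration concerns generations, not the total number of evaluations.

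Section~\ref{sec:problem} sets up the model and reviews the closest results.
Section~\ref{sec:sqrt} proves the square-root relation, Section~\ref{sec:exact} derives its exact form, and Section~\ref{sec:accel} treats the convergence rate.
Section~\ref{sec:discussion} closes with a discussion and a hypothesis on smaller populations.

\section{Statistical Learning by a Population}\label{sec:problem}
Our \textit{research question} is:
\begin{quote}
When the selected points of an isotropic ES become the next parents, which function of the Hessian does their covariance matrix represent, and does the search benefit from it?
\end{quote}

\subsection{The Model}
Let $n\ge2$ and
\begin{equation}
J(\x)=(\x-\x^*)^T\,\Hs\,(\x-\x^*),
\end{equation}
where the symmetric matrix $\Hs$ has eigenvalues $\Delta_1\ge\dots\ge\Delta_n>0$. Put $\kappa=\Delta_1/\Delta_n$.
The strategy is given as Algorithm~\ref{algo}.
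The selection ratio $q=\mu/\lambda\in(0,1)$ is fixed.
The step-sizes $\sigma_0,\sigma_1,\ldots$ form a deterministic positive sequence, which we call \textit{$T$-slow} if $\sigma_s\le2\sigma_t$ whenever $|s-t|\le T$.
The initial parents are arbitrary points within Euclidean distance $D\sigma_0$ of $\x^*$, where $D\ge1$ is fixed.
A run may therefore start anywhere, provided $\sigma_0$ is not too small.
Table~\ref{tab} collects the notation.

\begin{algorithm}[ht]
\caption{The $(\mu,\lambda)$-ES with isotropic mutations\label{algo}}
\For{$t\leftarrow1$ \KwTo $N$}{
 \For{$l\leftarrow1$ \KwTo $\lambda$, independently,}{
  draw $\x$ uniformly from the $\mu$ current parents\;
  $\x_l\leftarrow\x+\sigma_t\vec z_l,\quad\vec z_l\sim\mathcal N(\vec0,\I)$\;
 }
 parents $\leftarrow$ the $\mu$ points among $\x_1,\ldots,\x_\lambda$ with the smallest $J$-values\;
 $\Cv_t\leftarrow$ the empirical covariance matrix of the parents\;
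}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Term & Description & Notation\\
\hline
selection ratio & fraction of the offspring that survive & $q=\mu/\lambda$\\
parents, offspring & empirical distributions in generation $t$ & $\pi_t$, $o_t$\\
population covariance & covariance matrix of $\pi_t$ & $\Cv_t$\\
selection radius & largest value of $\sqrt J$ among the parents & $\rho_t$\\
mutation operator & convolution with $\mathcal N(\vec0,\sigma_t^2\I)$ & $P_t$\\
rescaled position & $\Hs^{1/4}\x$ and its squared length & $\xi(\x)$, $V(\x)$\\
\hline
\end{tabular}
\caption{Nomenclature. We write $\pi(f)$ for the integral of $f$ against $\pi$.\label{tab}}
\end{table}

The algorithm commutes with translations and rotations, and it is unaffected by multiplying $J$ by a positive number.
In all proofs we therefore take $\x^*=\vec0$, $\Hs$ diagonal and $\Delta_1=1$.
We write $|\x|$ for the Euclidean norm and $\nh{\x}=\sqrt{J(\x)}$. Then
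\[
J(\x)\le V(\x)\le|\x|^2\le\sqrt\kappa\,V(\x)\le\kappa\,J(\x).
\]

\subsection{Previous Results: Static Sampling and Infinite Populations}
Three earlier results are closest to ours.
\begin{enumerate}[(i)]
\item In the static model of \cite{SY}, $\Hs$ is fixed, the selection ratio tends to zero, and the winner's covariance becomes proportional to $\Hs^{-1}$.
\item Suppose that an infinite Gaussian population is mutated with unit step-size and reweighted by $e^{-\beta J}$. Its covariance evolves by $\Cv\mapsto((\Cv+\I)^{-1}+2\beta\Hs)^{-1}$, with fixed point $\Cv^2+\Cv=(2\beta\Hs)^{-1}$. Strong selection gives the inverse Hessian, and weak selection gives the square root of \cite{Kimura65,Lande80}.
\item For $\Hs=\I$, a continuous-time analogue of Algorithm~\ref{algo} is known as Brownian bees. Its population approaches a Dirichlet eigenfunction of a ball \cite{BBNP}. The proof uses a monotone comparison of radial distributions.
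\end{enumerate}
In our setting the population is not Gaussian, no coefficient $\beta$ is given, and there is no radial reduction.

\subsection{The Population as a Conditioned Random Walk}
A single lineage performs the walk $X_j=X_{j-1}+\sigma_j\vec z_j$. Given radii $r=(r_j)$ and times $s\le t$, define
\[
Q^r_{s,t}f(\x)=\E\left[f(X_t)\,\mathbf 1\{\nh{X_j}\le r_j\text{ for }s<j\le t\}\mid X_s=\x\right],\qquad h^r_{s,t}=Q^r_{s,t}1 .
\]
For fixed $t$ and $f$ put
\[
g^r_j(\x)=q^{j-t}\,\mathbf 1\{\nh{\x}\le r_j\}\,Q^r_{j,t}f(\x).
\]
Ties have probability zero, so $\pi_j$ is $q^{-1}o_j$ restricted to $\{\nh{\x}\le\rho_j\}$.
We now substitute the realized radii $\rho$ for $r$.
This gives $q^{j-t}\pi_j(Q^\rho_{j,t}f)=q^{-1}o_j(g_j^\rho)$ and $q^{j-1-t}\pi_{j-1}(Q^\rho_{j-1,t}f)=q^{-1}\pi_{j-1}(P_jg_j^\rho)$.
Summing over $j$ yields the exact identity
\begin{equation}\label{eq:telescope}
\boxed{\;\pi_t(f)=q^{s-t}\pi_s\big(Q^\rho_{s,t}f\big)+\frac1q\sum_{j=s+1}^t\Big(o_j(g^\rho_j)-\pi_{j-1}(P_jg^\rho_j)\Big).\;}
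\end{equation}
Decompositions of this kind are standard for particle filters \cite{DG01}.
Here the radii are unknown, and $g_j^\rho$ depends on the future of the run, so the sum is not a martingale.
We will control both terms for \textit{all} sequences of radii at once.

Besides the Azuma--Hoeffding inequality, we use the following two facts.
\begin{enumerate}[(F1)]
\item Marginals of log-concave functions are log-concave \cite{Prekopa73}.
\item If a probability density $p$ on $[0,\infty)^t$ satisfies $p(a\vee b)\,p(a\wedge b)\ge p(a)\,p(b)$, then any two coordinatewise nondecreasing functions are nonnegatively correlated \cite{KR80}.
\end{enumerate}
Fact (F2) applies to the sequence of Euclidean norms of a Gaussian walk in $\R^k$, also after reweighting by a product of functions of the individual norms.
Indeed, the norms form a Markov chain. Up to factors depending on one argument, its kernel is a power series with nonnegative coefficients in the product of the two arguments, and such a kernel is log-supermodular.

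\section{The Square-Root Relation}\label{sec:sqrt}

\textbf{We first study one lineage under arbitrary radii.}
Fix $0<r_{\min}<r_{\max}$.
Call a walk $X_0=\x,X_1,\ldots,X_t$ with $t\ge1$ \textit{admissible} if $\sigma_s\in[1,2]$ and $r_s\in[r_{\min},r_{\max}]$ for all $s$.
It \textit{survives} if $\nh{X_s}\le r_s$ for $1\le s\le t$.
Let $h(\x)$ be the survival probability, and let $\Ec_{\x}$ denote expectation conditioned on survival.
By (F1), $h$ is log-concave. It is also even in each coordinate, so it is nonincreasing in each $|x_i|$.

In the next two propositions, constants depend only on $n,r_{\min},r_{\max}$ and on any parameter shown.
They never depend on $\Hs$ or $t$.
The letter $c$ denotes a large constant that may change from line to line.

\begin{prp}\label{prop:confine}
There is $c_1\ge1$ such that every admissible walk with $\nh{\x}\le r_{\max}$ satisfies:
\begin{enumerate}[(a)]
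\item $\Ec_{\x}\,\xi_i(X_s)^2\le\xi_i(\x)^2+c_1$ for all $s\le t$, and $\Ec_{\x}\,\xi_i(X_t)^2\le c_1(1+x_i^2/t)$;
\item $J(\Ec_{\x}X_t)\le\min\{J(\x),\,c_1\sqrt\kappa/t\}$;
\item $|\Ec_{\x}\,\xi_i(X_t)|+|\Ec_{\x}\,\xi_i(X_t)\xi_j(X_t)|\le c_1(1+V(\x))(\sqrt\kappa/t)^{1/4}$ for $i\ne j$;
\item $h(\x)V(\x)\le c_1(1+\sqrt\kappa/t)\,h(\vec0)$.
\end{enumerate}
\end{prp}

\begin{proof}
The idea is that truncation in the steepest direction exerts at least a quadratic penalty on every other coordinate.

\textit{A Gaussian reference chain.}
For $0<\omega\le1$, let $G_y$ be the law of the scalar walk $Y$ with $Y_0=y$ and step-sizes $\sigma_s$, reweighted by $\exp(-\frac{\omega^2}2\sum_{s=1}^tY_s^2)$.
Its density is proportional to $e^{-E/2}$, where
\[
E(z)=\sum_{s=1}^t\left(\frac{(z_s-z_{s-1})^2}{\sigma_s^2}+\omega^2z_s^2\right).
\]
Its mean path $\bar z$ is the minimizer of $E$ subject to $z_0=y$. We claim that
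\begin{equation}\label{eq:gauss}
\mathrm{Var}(Y_s)\le\frac2\omega,\qquad|\bar z_s|\le|y|,\qquad\bar z_t^2\le\frac{3y^2}{\omega t},\qquad E(\bar z)\ge\frac{y^2}{32}\min\{\omega^2t,\omega\}.
\end{equation}
If $z_0=0$, then $z_s^2\le\sum_l2|z_l||z_l-z_{l-1}|\le2E(z)/\omega$, which gives the variance bound.
For the rest take $y\ge0$.
The path $\bar z$ is nonnegative and nonincreasing, because passing to the running minimum of the positive part does not increase $E$.
Comparison with the path that descends linearly to zero in $\lceil1/\omega\rceil$ steps gives $\omega^2t\bar z_t^2\le E(\bar z)\le3\omega y^2$.
Finally, let $\ell=\min\{t,\lceil1/\omega\rceil\}$.
If $\bar z_\ell\ge y/2$, then $E(\bar z)\ge\omega^2\ell y^2/4$. Otherwise $E(\bar z)\ge y^2/(16\ell)$.
This proves \eqref{eq:gauss}.

\textit{Comparison.}
Fix $i\ge2$ and write $Y_s=X_{s,i}$.
Let $W(Y)$ be the survival probability given the path $Y$. It depends only on $|Y_1|,\ldots,|Y_t|$.
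Fix $s$, and condition on all coordinates at all times except for the single variable $X_{s,1}$.
If the constraints at the other times hold, its neighbors $X_{s\pm1,1}$ lie in $[-r_{\max},r_{\max}]$.
Hence $X_{s,1}$ is normal, with mean in that interval and variance in $[1/2,4]$.
The conditional distribution function $\Psi$ of $X_{s,1}^2$ then satisfies $\Psi'\ge b/2\ge b\Psi/2$ on $(0,r_{\max}^2]$, for a constant $b\in(0,1]$.
So $\Psi(u)e^{-bu/2}$ is nondecreasing on $(-\infty,r_{\max}^2]$.
The constraint at time $s$ has conditional probability $\Psi(r_s^2-\Delta_iY_s^2-\sum_{j\ne1,i}\Delta_jX_{s,j}^2)$.
Integrating out the other variables, we find that
\[
W(Y)\exp\Big(\frac{\omega^2}2\sum_{s=1}^tY_s^2\Big),\qquad\omega^2=b\Delta_i,
\]
is nonincreasing in each $|Y_s|$.
Up to normalization, this is the density of the conditioned path with respect to $G_{x_i}$.
By (F2),
\begin{equation}\label{eq:compare}
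\Ec_{\x}\,\Phi(|Y_1|,\ldots,|Y_t|)\le G_{x_i}\big[\Phi(|Y_1|,\ldots,|Y_t|)\big]\qquad\text{for every nondecreasing }\Phi\ge0 .
\end{equation}
Together with \eqref{eq:gauss} this gives (a) for $i\ge2$. For $i=1$ we simply have $|X_{s,1}|\le r_{\max}$.

\textit{Signs.}
Given all absolute values $|X_{s,j}|$, the signs in different coordinates are independent.
Within coordinate $i$ the successive sign changes are independent as well. The conditional mean of $\mathrm{sign}(Y_t)$ is therefore $\mathrm{sign}(x_i)\chi_i$, where
\[
\chi_i=\prod_{s=1}^t\tanh\big(|Y_{s-1}||Y_s|/\sigma_s^2\big)\in[0,1].
\]
The same formula holds under $G_{x_i}$, and $\chi_i$ is nondecreasing in the absolute values.
For $i\ge2$, \eqref{eq:compare} thus gives $|\Ec_{\x}Y_t|\le|\bar z_t|$ and
\[
\Ec_{\x}[Y_t^2\chi_i]\le\big|G_{x_i}[Y_t|Y_t|]\big|\le2|\bar z_t|\,(\bar z_t^2+2/\omega)^{1/2}.
\]
The last step uses $\big|u|u|-v|v|\big|\le|u-v|(|u|+|v|)$ with $u=Y_t$ and $v=Y_t-\bar z_t$.
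For $i=1$, the function $W$ is still nonincreasing, so the comparison holds with $\omega=0$ and gives $|\Ec_{\x}Y_t|\le|x_1|$. Moreover $\chi_1\le\tanh^t(r_{\max}^2)$.
Part (b) follows from these bounds and \eqref{eq:gauss}, since $\Delta_ix_i^2\le r_{\max}^2$.
We also obtain $\Ec_{\x}[\xi_i^2\chi_i]\le c(1+V(\x))(\sqrt\kappa/t)^{1/2}$ for every $i$, with $\xi$ evaluated at $X_t$.
Now (c) follows from (a) and the Cauchy--Schwarz bounds
\[
(\Ec_{\x}\xi_i)^2\le\Ec_{\x}[\xi_i^2\chi_i],\qquad(\Ec_{\x}\xi_i\xi_j)^2\le\Ec_{\x}[\xi_i^2\chi_i]\;\Ec_{\x}\xi_j^2 .
\]

\textit{Survival probability.}
Let $i\ge2$ and $y=x_i$. Moving the starting point changes only the density of the first step, so
\[
\frac{h(\x)}{h(\vec0)}\le\frac{h(y\vec e_i)}{h(\vec0)}=\Ec_{\vec0}\left[e^{-y^2/(2\sigma_1^2)}\cosh(yY_1/\sigma_1^2)\right].
\]
By \eqref{eq:compare}, this is at most the same expectation under $G_0$.
The latter is the ratio of the normalizing constants of $G_y$ and $G_0$, which equals $e^{-E(\bar z)/2}$.
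By \eqref{eq:gauss} we get $h(\x)x_i^2\le c\,h(\vec0)/\min\{t\Delta_i,\sqrt{\Delta_i}\}$.
Multiply by $\sqrt{\Delta_i}$, sum over $i\ge2$, and use $x_1^2\le r_{\max}^2$ to obtain (d).
\end{proof}

\textbf{The next estimates show that the confinement is no stronger than this.}

\begin{prp}\label{prop:spread}
Every admissible walk satisfies:
\begin{enumerate}[(a)]
\item $h(\vec0)\le c_2(M)\,h(\x)$ whenever $V(\x)\le M$, where $c_2(M)\ge1$;
\item if $t\ge\sqrt\kappa+1$, the sub-probability density of $\xi(X_t)$ on the survival event is at most $c\,h(\vec0)$;
\item given survival, $\nh{X_t}\le r_t/4+\nh{\Ec_{\x}X_t}$ with probability at least $4^{-n}$.
\end{enumerate}
\end{prp}

\begin{proof}
(a) We prove the inequality for $F=Q^r_{0,t}g$, where either $g=1$, or $t\ge\sqrt\kappa$ and $g$ is a centered isotropic Gaussian density.
Constants in this part may depend on $M$.
Since $F$ is log-concave, $F(\x)\ge\min_iF(nx_i\vec e_i)$.
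It therefore suffices to treat $\x=y\vec e_i$ with $|y|\le n\sqrt M\,a$, where $a=\Delta_i^{-1/4}$.

Let $Y$ be the path of coordinate $i$, and let $X'$ consist of the other coordinates, which start at zero.
Write $F(y\vec e_i)=\E_yW(Y)$ by integrating out $X'$.
Set $m=\lfloor a^2\rfloor\le\sqrt\kappa$ if $a$ exceeds a large constant $a_0$, and $m=1$ otherwise.
If $t<m$, then $g=1$, and we prolong the walk by unconstrained unit steps.

Let $W^\circ$ be obtained from $W$ by deleting the term $\Delta_iY_s^2$ from the constraints at the times $s<m$. Then
\begin{equation}\label{eq:shrink}
W^\circ\prod_{1\le s<m}\big(1-\Delta_iY_s^2/r_{\min}^2\big)_+^{n/2}\le W\le W^\circ .
\end{equation}
To see the left inequality, restore the deleted terms one at a time.
Under the other constraints and the weight $g$, the density of $X'_s$ is even and log-concave, hence nonincreasing along rays.
Multiplying the squared radius of its constraint by $u\le1$ thus keeps at least a fraction $u^{(n-1)/2}$ of the mass.

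The function $W^\circ$ depends only on $(Y_s)_{s\ge m}$.
By (F1), $\tilde g(v)=\E[W^\circ\mid Y_m=v]$ is even and log-concave, so it is nonincreasing in $|v|$.
The variance of $Y_m$ lies between $a^2/c$ and $ca^2$. Hence
\[
F(\vec0)\le\E_0\,\tilde g(Y_m)\le\frac ca\int_{-a}^a\tilde g .
\]
When $Y_0=y$, the density of $Y_m$ is at least $1/(ca)$ on $[-a,a]$.
Suppose $a>a_0$, and condition on $Y_m=v\in[-a,a]$.
By Kolmogorov's inequality, the bridge stays in $[-c'a,c'a]$ with probability at least $1/2$, where $c'$ depends only on $n$ and $M$.
On this event $\Delta_iY_s^2\le c'^2/a^2$, so the product in \eqref{eq:shrink} is at least $\exp(-nc'^2/r_{\min}^2)$ once $a_0$ is large.
If $a\le a_0$, the product is empty.
In both cases $F(y\vec e_i)\ge\frac1{ca}\int_{-a}^a\tilde g\ge F(\vec0)/c$.

(b) Let $p(\x,\vec y)$ be the density of $X_t$ at $\vec y$, restricted to survival up to time $t-1$.
It is jointly log-concave and even, so $p\le p(\vec0,\vec0)$.
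Reversing time shows that $p(\vec0,\cdot)$ is a function $F$ of the kind treated in (a), with $t-1$ steps.
Hence $p(\vec0,\vec y)\ge p(\vec0,\vec0)/c$ on the set $\{V\le r_{\min}^2\}$.
This set satisfies the constraint at time $t$, and its volume is a constant times $\det\Hs^{-1/4}$.
Therefore $h(\vec0)\ge p(\vec0,\vec0)\det\Hs^{-1/4}/c$. The density of $\xi(X_t)$ is at most $p(\vec0,\vec0)\det\Hs^{-1/4}$, which proves (b).

(c) Given survival, $X_t$ has a log-concave density $f$ on the ellipsoid $\mathcal K=\{\nh{\cdot}\le r_t\}$. Let $\vec m$ be its mean. Then
\[
\int_{(3\vec m+\mathcal K)/4}f\ \ge\ 4^{-n}\int_{\mathcal K}f(\vec m)^{3/4}f^{1/4}
\ =\ 4^{-n}\,\Ec_{\x}\left[\Big(\frac{f(\vec m)}{f(X_t)}\Big)^{3/4}\right]\ \ge\ 4^{-n}.
\]
The last step is Jensen's inequality, combined with $\Ec_{\x}\ln f(X_t)\le\ln f(\vec m)$.
\end{proof}

\textbf{We now return to the finite population.}
The bound $4^{-n}$ above does not involve $r_{\max}$. This lets us choose all constants, in the following order, as functions of $n,q,D$ only.
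Take an integer $L$ with $2q^L<4^{-n-1}$, and a number $B$ with $\prob[|\vec z|\le B]\ge\max\{\frac{1+q}2,2^{-1/L}\}$. Then set
\begin{gather*}
R=8D+8BL,\qquad r_{\min}=q/2,\qquad r_{\max}=2R+2B,\\
M=8D^2+2nc_1+2,\qquad c_3=2c_2(8M),\qquad A_0=\max\{L,\,8c_1c_3M\}.
\end{gather*}
Fix $A\ge A_0$, let $T=\lceil A\sqrt\kappa\rceil$, and assume that the schedule is $T$-slow.
The \textit{window} of generation $t$ is the set of times from $\max\{0,t-T\}$ to $t$.
In \textit{window units}, all lengths are divided by the smallest step-size in the window, so that its step-sizes lie in $[1,2]$.
Let $\mathcal F$ consist of $1$, $V$, and the positive and negative parts of all $\xi_i$ and $\xi_i\xi_j$. Each $f\in\mathcal F$ satisfies $0\le f\le1+V$.
Put
\[
S(r)=\max_j\,q^{j-t}h^r_{j,t}(\vec0),
\]
with $j$ ranging over the window.
For $\delta\in(0,1)$, our assumption on the population-size is
\begin{equation}\label{eq:mu}
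\mu\ \ge\ K\,\kappa\,\ln^3(2\kappa N/\delta).
\end{equation}

\begin{prp}\label{prop:noise}
Let $0<\eta<1$, and assume \eqref{eq:mu} with $K=K(n,q,D,A,\eta)$ large enough.
With probability at least $1-\delta/2$, the following holds, in window units, for every $t\le N$ such that $\rho_j\le r_{\max}$ throughout its window.
For all $s$ in the window, all $f\in\mathcal F$ and all radii $r_j\in[r_{\min},r_{\max}]$,
\[
\Big|\sum_{j=s+1}^t\big(o_j(g^r_j)-\pi_{j-1}(P_jg^r_j)\big)\Big|\le\eta\,S(r).
\]
\end{prp}

\begin{proof}
Let $d=t-j+1\in[1,T]$. We have
\begin{equation}\label{eq:range}
0\le g_j^r\le\frac{cT}d\,q^{j-t}h^r_{j,t}(\vec0).
\end{equation}
For $d\ge2$ this follows from Proposition~\ref{prop:confine}(a),(d), and for $d=1$ from $V\le\sqrt\kappa J$.
Split the sum into at most $\log_2(2T)$ blocks $I=\{j:u\le d\le v\}$ with $v<2u$.
The sum over $I$ involves only the last $v$ radii.
The same is true of $S_I(r)=\max_{j\in I}q^{j-t}h^r_{j,t}(\vec0)$.
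It suffices to bound each block by $3\eta'S_I(r)$, where $\eta'=\eta/(3\log_2(2T))$.

\textit{Fixed radii.}
For deterministic $r$, the functions $g_j^r$ are deterministic.
Given the past, the offspring of generation $j$ are independent, and the value of $g_j^r$ at each of them has mean $\pi_{j-1}(P_jg_j^r)$.
The block is thus a sum of at most $u\lambda$ martingale differences, each bounded by $cTS_I(r)/(u\lambda)$.
Its absolute value exceeds $\eta'S_I(r)$ with probability at most
\[
2\exp\big(-u\lambda\eta'^2/(cT^2)\big).
\]
Cover $[r_{\min},r_{\max}]$ by a geometric grid of ratio $1+\zeta$ that contains both endpoints, with $\zeta$ of order $\eta'/T^3$ times a small constant.
There are at most $(c/\zeta)^{2u}$ grid vectors for the last $v$ radii.
Both exponents are proportional to $u$.
A union bound over $t$, $u$, $v$, $f$ and the grid vectors therefore succeeds as soon as
\[
\lambda\ge c\,T^2\eta'^{-2}\ln\big(cNT/(\zeta\delta)\big),
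\]
and this follows from \eqref{eq:mu}.

\textit{Arbitrary radii.}
Choose grid vectors with $r^-\le r\le r^+=(1+\zeta)r^-$, so that $g_j^-\le g^r_j\le g_j^+$.
Dividing a Gaussian step by $1+\zeta$ multiplies its density by at most $(1+\zeta)^n$. Hence
\begin{equation}\label{eq:dilate}
h^+_{j,t}(\x)\le(1+\zeta)^{nT}\,h^-_{j,t}\big(\x/(1+\zeta)\big).
\end{equation}
In particular, $S_I(r^\pm)\le2S_I(r)$.
The function $h^-_{j-1,t}$ is the Gaussian smoothing of a function with values in $[0,h^-_{j,t}(\vec0)]$.
So $h^-_{j,t}(\vec0)$ bounds both its values and its Lipschitz constant.
Every parent has $|\x|\le r_{\max}\sqrt\kappa$, and $f\le cT$ on $\{\nh{\cdot}\le r_{\max}\}$.
Applying \eqref{eq:dilate} at time $j-1$, we get for every parent
\[
P_j(g_j^+-g_j^-)(\x)\le cT\,q^{j-t}\big(h^+_{j-1,t}-h^-_{j-1,t}\big)(\x)\le cT^2\zeta\,S_I(r).
\]
These errors add up to at most $\eta'S_I(r)$ over the block.
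Using $r^+$ for the upper bound and $r^-$ for the lower bound, the block is at most $3\eta'S_I(r)$ in absolute value.
\end{proof}

\textbf{It remains to show that the run never leaves the admissible range.}

\begin{prp}\label{prop:track}
Let $0<\eps\le4^{-n-1}$, and assume \eqref{eq:mu} with $K=K(n,q,D,A,\eps)$ large enough.
With probability at least $1-\delta$, every generation $1\le t\le N$ satisfies $\rho_t\ge q\sigma_t/2$ and
\begin{equation}\label{eq:invariants}
\rho_t\le R\sigma_t,\qquad\pi_t(V)\le M\sigma_t^2,\qquad\pi_t\big\{\nh{\x}\le\rho_t/4+2D\sigma_t\big\}\ge4^{-n}/2 .
\end{equation}
Moreover, in window units, for all $s<t$ in the window and all $f\in\mathcal F$,
\begin{equation}\label{eq:track}
\Big|\pi_t(f)-\int\Ec_{\x}f(X_t)\,w_{s,t}(\mathrm d\x)\Big|\le\eps,\qquad\text{where}\quad w_{s,t}:=q^{s-t}h^\rho_{s,t}\,\pi_s\le2c_3\,\pi_s .
\end{equation}
Here the walk starts from $\x$ at time $s$ and is conditioned on surviving the realized radii.
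\end{prp}

\begin{proof}
An offspring has $|x_1|\le q\sigma_t/2$ with probability at most $q/2$.
A mutation vector has $|\vec z|\le B$ with probability at least $(1+q)/2$.
By Hoeffding's inequality, outside an event of probability $2Ne^{-\lambda/c}\le\delta/2$,
\begin{equation}\label{eq:onestep}
q\sigma_t/2\le\rho_t\le\rho_{t-1}+B\sigma_t\qquad(1\le t\le N).
\end{equation}
Assume also the conclusion of Proposition~\ref{prop:noise} with $\eta=q\eps/(2c_3)$.
The rest of the proof is deterministic.
The bounds \eqref{eq:invariants} hold at time $0$. Suppose they hold before time $t$, and pass to window units.
By \eqref{eq:onestep}, all $\rho_j$ in the window are at most $r_{\max}$, including $\rho_t$. Those with $j\ge1$ are at least $r_{\min}$.

\textit{Proof of \eqref{eq:track}.}
For $s<t$ in the window we have $\pi_s(V)\le4M$, so at least half of the parents have $V\le8M$.
Proposition~\ref{prop:spread}(a) gives $h^\rho_{s,t}(\vec0)\le c_3\pi_s(h^\rho_{s,t})$.
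Identity \eqref{eq:telescope} with $f=1$ gives $q^{s-t}\pi_s(h^\rho_{s,t})\le1+\eta S(\rho)/q$.
The term $j=t$ in $S(\rho)$ equals $1$. Altogether $S(\rho)\le c_3+\eps S(\rho)/2$, so $S(\rho)\le2c_3$.
This bounds $w_{s,t}$, and it bounds the last term of \eqref{eq:telescope} by $\eps$.
Note that the total mass of $w_{s,t}$ is within $\eps$ of $1$.

\textit{The second moment.}
Let $s$ be the first time in the window, and apply Proposition~\ref{prop:confine}(a).
If $s=0$, every starting point has $V\le4D^2$, so $\pi_t(V)\le1+2(4D^2+nc_1)\le M$.
Otherwise $t-s=T$, and
\[
\pi_t(V)\le1+2nc_1+\frac{c_1\sqrt\kappa}T\cdot2c_3\cdot4M\le M .
\]

\textit{The inner mass.}
Keep the same $s$.
Proposition~\ref{prop:confine}(b) gives $\nh{\Ec_{\x}X_t}\le2D$ for every starting point. We use its first bound if $s=0$, and its second bound otherwise.
Let $f$ be the indicator of $\{\nh{\x}\le r'\}$, where $r'=\min\{\rho_t,\rho_t/4+2D\}$.
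Its functions $g^\rho_j$ coincide with those of the constant $1$ when the last radius is lowered to $r'\ge r_{\min}$.
Lowering a radius does not increase $S$, so \eqref{eq:track} holds for this $f$ as well.
Proposition~\ref{prop:spread}(c) now gives $\pi_t(f)\ge(1-\eps)4^{-n}-\eps\ge4^{-n}/2$.

\textit{The radius.}
If $t\le L$, then \eqref{eq:onestep} gives $\rho_t\le(2D+2BL)\sigma_t\le R\sigma_t$.
Otherwise let $s=t-L$, and suppose that $\rho_t>R\sigma_t$.
By \eqref{eq:onestep}, $\rho_j\ge(R-2BL)\sigma_t$ for $s<j\le t$.
By \eqref{eq:invariants} at time $s$, a fraction of at least $4^{-n}/2$ of the parents have $\nh{\x}\le(R/2+4D)\sigma_t$.
Since $R/2+4D+2BL=R-2BL$, a walk from such a parent survives whenever its $L$ mutation vectors have length at most $B$.
This has probability at least $1/2$, so $\pi_s(h^\rho_{s,t})\ge4^{-n-1}$.
But \eqref{eq:track} with $f=1$ gives $\pi_s(h^\rho_{s,t})\le2q^L$, which contradicts the choice of $L$.
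\end{proof}

\textbf{We arrive at the main result,} stated in the original coordinates.

\boxit{
\begin{thm}\label{thm:main}
For all $n$, $q$ and $D$ there is a constant $K$ with the following property.
Let $\Hs$ be any positive definite matrix, let the schedule be $K\sqrt\kappa$-slow, and let $\mu\ge K\kappa\ln^3(2\kappa N/\delta)$.
Then, with probability at least $1-\delta$, every parent of every generation $t\le N$ has $J(\x)\le K\Delta_1\sigma_t^2$, and
\[
\frac1K\,\Hs^{-1/2}\ \preceq\ \frac{\Cv_t}{\sigma_t^2\sqrt{\Delta_1}}\ \preceq\ K\,\Hs^{-1/2}
\qquad\text{for all }K\sqrt\kappa\le t\le N .
\]
\end{thm}}

\begin{proof}
Apply Proposition~\ref{prop:track} with $A=A_0$ and a small $\eps$, to be chosen below.
The first bound in \eqref{eq:invariants} controls $J$.
The second bounds the trace of $\Hs^{1/4}\Cv_t\Hs^{1/4}$ by $M\sigma_t^2$, which gives the upper matrix inequality.

For the lower inequality, let $t\ge T$ and use window units.
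Let $\nu$ be the measure $f\mapsto\int\Ec_{\x}f(X_t)\,w_{t-T,t}(\mathrm d\x)$.
Its mass is at least $1/2$, and $\nu(V)\le4M+1$.
By Proposition~\ref{prop:spread}(b) and $S(\rho)\le2c_3$, the density of $\xi$ under $\nu$ is at most $c$.
Let $\vec e$ be a unit vector, and put $a=\pi_t(\vec e\cdot\xi)$, so that $a^2\le4M$.
The set $\{|\xi|^2>8(4M+1)\}$ has $\nu$-mass at most $1/8$.
Outside it, a slab $\{|\vec e\cdot\xi-a|\le1/c_4\}$ has mass at most $1/8$, for a large constant $c_4$ that does not depend on $\eps$.
Hence $\nu((\vec e\cdot\xi-a)^2)\ge1/(4c_4^2)$.
The function $(\vec e\cdot\xi-a)^2$ is a linear combination of members of $\mathcal F$ with bounded coefficients. By \eqref{eq:track},
\[
\vec e^{\,T}\Hs^{1/4}\Cv_t\Hs^{1/4}\vec e\ \ge\ \frac1{4c_4^2}-c\eps\ \ge\ \frac1{8c_4^2}
\]
for small enough $\eps$. Since $\sigma_t\in[1,2]$ in window units, the theorem follows.
\end{proof}

For a constant step-size, the same bounds hold if the parents are pooled over any set of these generations, as the winners are in \cite{SY}.
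The pooled covariance is at least the average of the $\Cv_t$, and at most the average second moment about $\x^*$.

\section{The Exact Limit on Test Landscapes}\label{sec:exact}
Suppose that $\Delta_1=\dots=\Delta_k$ for some $k<n$, and that $\Delta_{k+1}/\Delta_1\to0$.
We call the first $k$ directions \textit{steep} and the others \textit{flat}.
All five landscapes simulated in \cite{SY} are of this form as their conditioning grows.
The Cigar has $k=n-1$, while the Discus and the three Ellipses have $k=1$.

Let $P$ be convolution with $\mathcal N(\vec0,\I)$ on $\R^k$, and let $\mathcal B_\theta=\{\vec u\in\R^k:|\vec u|^2\le\theta\}$.
The restriction of $P$ to $L^2(\mathcal B_\theta)$ is compact and self-adjoint, with a positive kernel.
Its largest eigenvalue $\Lambda(\theta)$ increases continuously and strictly from $0$ to $1$.
Let $\varphi_\theta$ be the corresponding eigenfunction, normalized as a probability density on $\mathcal B_\theta$.
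Define $\theta^*$, $\Gamma$, $\beta$ and $\alpha=\alpha(k,q)$ by
\begin{equation}\label{eq:alpha}
\Lambda(\theta^*)=q,\qquad\Gamma(v)=\int_{\mathcal B_v}(P\varphi_{\theta^*})^2,\qquad\beta=\frac{\Gamma'(\theta^*)}{\Gamma(\theta^*)},\qquad\alpha=\frac1{\sqrt{2\beta}} .
\end{equation}

We need one more classical fact.
\begin{enumerate}[(F1)]\setcounter{enumi}{2}
\item An integral operator whose kernel lies between two positive constants contracts Hilbert's projective metric, by a factor below $1$ that depends only on their ratio \cite{Birkhoff57}.
\end{enumerate}
Consider a unit-step walk in $\R^k$ that starts in a bounded set and is conditioned to stay in centered balls of bounded radii.
By (F3), its law at time $s$ depends on the starting point, and on the constraints, only through an exponentially small error in their distance in time from $s$.
When all the balls equal $\mathcal B_\theta$, the normalized forward density tends to $\varphi_\theta$, and the probability of future survival becomes proportional to $P\varphi_\theta$.

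\boxit{
\begin{thm}\label{thm:exact}
Fix $n,k,q,D$. Consider runs with a constant step-size $\sigma$ on a sequence of Hessians as above, such that $N/\sqrt\kappa\to\infty$ and $\mu/(\kappa\ln^3(2\kappa N))\to\infty$.
Then, in an orthonormal eigenbasis of $\Hs$,
\[
\left(\frac{\Hs^{1/4}\,\Cv_N\,\Hs^{1/4}}{\sigma^2\sqrt{\Delta_1}}\right)_{i,j>k}\ \longrightarrow\ \alpha(k,q)\,\I\qquad\text{in probability.}
\]
\end{thm}}

\begin{proof}
Take $\sigma=1$ and fix $A\ge A_0$.
Proposition~\ref{prop:track} applies with $\eps$ and $\delta$ tending to zero slowly enough.
For each run, fix any outcome on which its conclusions hold.
We show that the limiting error is $O(A^{-1/4})$, with a constant independent of $A$. This suffices, since $A$ is arbitrary.
Throughout, we use that the flat coordinates contribute at most $\sqrt{\Delta_{k+1}}\,V$ to $J$.

\textit{The radii converge.}
We claim that $\rho_j^2\to\theta^*$ along every sequence of generations $j\le N$ with $j\to\infty$.
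Pass to a subsequence on which $\rho_{j-l}^2\to\vartheta_l$ for each $l\ge0$.
Let $\overline\vartheta$ and $\underline\vartheta$ be the supremum and infimum of the $\vartheta_l$.
Fix $l$ and $\ell\ge2$, and put $t=j-l$ and $s=t-\ell$.
By \eqref{eq:track} with $f=1$,
\[
\pi_s(h^\rho_{s,t})\to q^\ell\qquad\text{and}\qquad\pi_s(h^\rho_{s,t-1})\to q^{\ell-1}.
\]
Since $\pi_s(V)\le M$, the flat contribution to $J$ tends to zero in probability during these $\ell$ steps.
Along a further subsequence, the steep marginal of $\pi_s$ converges weakly.
Start a walk in $\R^k$ from the limit law, and condition it on lying in $\mathcal B_{\vartheta_{l+\ell-1}},\ldots,\mathcal B_{\vartheta_{l+1}}$ in turn.
It then lands in $\mathcal B_{\vartheta_l}$ with probability exactly $q$.

By (F2), for each starting point, enlarging the conditioning balls to $\mathcal B_{\overline\vartheta}$ can only lower the probability of landing in $\mathcal B_{\vartheta_l}$.
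Letting $\ell\to\infty$ and using (F3), we get $q\ge\int_{\mathcal B_{\vartheta_l}}P\varphi_{\overline\vartheta}$.
The supremum over $l$ gives $q\ge\Lambda(\overline\vartheta)$.
Shrinking the balls instead gives $q\le\Lambda(\underline\vartheta)$.
So every $\vartheta_l$ equals $\theta^*$, as claimed.
Since $N-T\to\infty$, the convergence is uniform over the window of $N$.

\textit{The selection pressure converges.}
Fix $i>k$, put $t=\lfloor A/\sqrt{\Delta_i}\rfloor\le T$, and renumber generations $N-t,\ldots,N$ as $0,\ldots,t$.
Fix $M'$, and consider starting points with $V(\x)\le M'$ and $\nh{\x}\le r_{\max}$.
Let $X'$ and $J'$ be the walk and the objective function with coordinate $i$ deleted.
For any thresholds $\tau_1,\ldots,\tau_t$ that tend uniformly to $\theta^*$, and for $0<v\le2\theta^*$, put
\[
\psi_s(v)=\ln\prob\big[J'(X'_s)\le v\ \big|\ J'(X'_s)\le2\theta^*,\ J'(X'_l)\le\tau_l\text{ for }l\ne s\big].
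\]
This function is nondecreasing and nonpositive, and it is concave by (F1).
Apply Proposition~\ref{prop:confine}(a) to $X'$, enlarging the admissible range if needed.
It shows that, under this conditioning, the flat contribution to $J'$ at any one time has mean $O(\sqrt{\Delta_{k+1}})$.
Given the flat coordinates, the steep ones form a walk conditioned to stay in balls.
Their density at time $s$ is within constant factors of the uniform density on the corresponding ball.
Thus $\psi_s(\theta^*/2)$ is bounded below, uniformly in $s$.
If moreover $s\to\infty$ and $t-s\to\infty$, then (F3) and continuity in finitely many radii give $\psi_s(v)\to\ln(\Gamma(v)/\Gamma(2\theta^*))$ for each $v$.
By concavity, the slopes of $\psi_s$ over intervals shrinking to $\theta^*$ are uniformly bounded, and they tend to $\beta$ when $s,t-s\to\infty$.

\textit{The diagonal entries.}
Let $Y$ be the unconditioned path of coordinate $i$, and let $W(Y)$ be the survival probability given $Y$.
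The variable $t\max_s\Delta_iY_s^2$ is bounded in probability, and $t\to\infty$.
Lower the thresholds from $\rho_s^2$ to $\rho_s^2-\Delta_iY_s^2$ one at a time. The previous step yields
\[
\frac{W(Y)}{W(0)}-\exp\Big(-\beta\Delta_i\sum_{s=1}^tY_s^2\Big)\ \longrightarrow\ 0\qquad\text{in probability.}
\]
Both weights lie in $[0,1]$, the mean of the second is bounded below, and $\sqrt{\Delta_i}\,Y_t^2$ is bounded in $L^2$.
Hence $\Ec_{\x}\xi_i(X_t)^2=\sqrt{\Delta_i}\,G_{x_i}[Y_t^2]+o(1)$, where the reference chain has $\omega^2=2\beta\Delta_i$.
The terminal variance $v_t$ of this chain obeys $v_0=0$ and $1/v_s=\omega^2+1/(v_{s-1}+1)$.
So $z_s=\omega v_s$ satisfies $z_s-z_{s-1}=\omega(1-z_{s-1}^2)+O(\omega^2)$, and $\omega v_t\to\tanh(A\sqrt{2\beta})$.
The mean of the chain is controlled by \eqref{eq:gauss}.
Using Proposition~\ref{prop:confine}(a) for the starting points with $V>M'$, we obtain, uniformly in $\x$,
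\[
\big|\Ec_{\x}\xi_i(X_t)^2-\alpha\big|\le\frac{c(1+V(\x))}A+c\,\mathbf 1\{V(\x)>M'\}+o(1),
\]
with $c$ independent of $A$ and $M'$.
Integrate against the measure $w$ of \eqref{eq:track}, use \eqref{eq:invariants}, and let $M'\to\infty$.
This gives $\limsup|\pi_N(\xi_i^2)-\alpha|\le c/A$.

\textit{The remaining moments.}
Proposition~\ref{prop:confine}(c) and \eqref{eq:track}, applied to the full window, bound $|\pi_N(\xi_i)|$ and $|\pi_N(\xi_i\xi_j)|$ for $i\ne j$ by $cA^{-1/4}+o(1)$.
\end{proof}

\section{The Accelerated Rate}\label{sec:accel}
Theorem~\ref{thm:main} allows the step-size to be halved every $K\sqrt\kappa$ generations.
We show that a single parent cannot match the resulting rate, even if its step-size is chosen with full knowledge of the landscape.

\boxit{
\begin{thm}\label{thm:accel}
Let $0<\eps<1$, and let all initial parents equal $\x_0\ne\x^*$.
\begin{enumerate}[(a)]
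\item Let $K$ be as in Theorem~\ref{thm:main}, let $\sigma_0$ be within a factor $D$ of $|\x_0-\x^*|$, and set
\[
\sigma_t=\sigma_0\,2^{-t/(K\sqrt\kappa)},\qquad N=\big\lceil K\sqrt\kappa\,\log_4(KD^2\kappa/\eps)\big\rceil .
\]
For every $\Hs$, if $\mu$ satisfies \eqref{eq:mu}, then with probability at least $1-\delta$ all parents of generation $N$ have $J(\x)\le\eps J(\x_0)$.
\item Let $m=n-3\ge2$ and $\Hs=\mathrm{diag}[1,\ldots,1,\frac1\kappa,\frac1\kappa,\frac1\kappa]$, and let $\x_0-\x^*$ lie in the span of the last three axes.
Run the $(1,\lambda)$-ES with $\lambda\ge2$ and any positive step-sizes, which may depend on $J$ and on the past.
The probability that it reaches $J(\x)\le\eps J(\x_0)$ within $\kappa/(c\,\lambda^{3/m}\ln\lambda)$ generations is at most $2\eps^{1/(2m)}$, where $c$ depends only on $n$.
\end{enumerate}
\end{thm}}

For fixed small $\eps$ and $\delta$, part (a) uses $\lambda=\kappa^{1+o(1)}$ offspring and $\kappa^{1/2+o(1)}$ generations.
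With the same $\lambda$, a single parent needs $\kappa^{1-3/(n-3)-o(1)}$ generations. This exponent exceeds $1/2$ for $n\ge10$.

\begin{proof}
(a) The schedule is $K\sqrt\kappa$-slow. By Theorem~\ref{thm:main},
\[
J(\x)\le K\Delta_1\sigma_N^2\le\eps\Delta_n|\x_0-\x^*|^2\le\eps J(\x_0).
\]

(b) Condition on the past. Let $\sigma$ be the current step-size, and let $\vec y\in\R^3$ be the last three coordinates of the parent.
Write the objective value of offspring $l$ as $U_l+|\vec y_l|^2/\kappa$, where $\vec y_l=\vec y+\sigma\vec z_l$ with $\vec z_l$ standard normal in $\R^3$.
The $U_l$ are independent of the $\vec y_l$.
Appendix~\ref{sec:gap} shows that the gap $\gamma$ between the two smallest $U_l$ satisfies
\begin{equation}\label{eq:gap}
\prob[\gamma\le u]\le c\,\lambda^{2/m}u/\sigma^2 .
\end{equation}
Put $p=1/m$, $a=\min_l|\vec y_l|$ and $b=\max_l|\vec y_l|$.
Let $l^\circ$ be the index of the smallest $U_l$, and let $l^*$ be the index of the winner.
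The function $1/|\cdot|$ is superharmonic on $\R^3$, so $\E|\vec y_l|^{-1}\le|\vec y|^{-1}$.
Consequently, $\E|\vec y_{l^\circ}|^{-p}\le|\vec y|^{-p}$ and $\E a^{-1}\le\lambda/|\vec y|$.
We can have $l^*\ne l^\circ$ only if $\gamma\le(b^2-a^2)/\kappa$. Therefore
\[
\E|\vec y_{l^*}|^{-p}\le|\vec y|^{-p}+\frac{c\lambda^{2/m}}{\kappa\sigma^2}\,\E\big[(b^2-a^2)(a^{-p}-b^{-p})\big].
\]
Since $(a/b)^p\ge a/b$, the integrand is at most $2(b-a)^2a^{-p}\le8\sigma^2a^{-p}\max_l|\vec z_l|^2$.
By H\"older's inequality with exponents $1/p$ and $1/(1-p)$, its expectation is at most $c\sigma^2(\lambda/|\vec y|)^p\ln\lambda$. Hence
\[
\E|\vec y_{l^*}|^{-p}\le(1+\tau)|\vec y|^{-p},\qquad\tau=c\,\lambda^{3/m}\ln\lambda/\kappa .
\]
If $\vec y^{(t)}$ denotes the value of $\vec y$ in generation $t$, then $(1+\tau)^{-t}|\vec y^{(t)}|^{-p}$ is a nonnegative supermartingale.
Reaching the target forces $|\vec y^{(t)}|^{-p}\ge\eps^{-p/2}|\vec y^{(0)}|^{-p}$.
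By the maximal inequality, this happens at some $t\le\ln2/\tau$ with probability at most $2\eps^{p/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that the population of a plain $(\mu,\lambda)$-ES represents the inverse square root of the Hessian.
This carries the thesis of \cite{SY}, that isotropic mutations and ranking suffice for learning the landscape, from static sampling to a running algorithm.
The required population is nearly linear in $\kappa$, with an exponent that does not depend on the dimension.

The change of exponent has a simple cause.
At a fixed selection ratio, the selection radius settles where the steepest direction is a few mutations wide.
A flat direction then feels only a weak penalty, of order $\Delta_ix_i^2$ per generation.
Mutational variance accumulates there for about $\Delta_i^{-1/2}$ generations before selection balances it.
There is no conflict with the theorem of \cite{SY} or with its hypothesized $(\mu,\lambda)$ version, since both keep $\Hs$ fixed and send the selection ratio to zero.
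For the measurement of Hessians, the consequence is that curvatures should be read from the inverse \textit{square} of such a population's covariance.

Several limitations remain.
The constant $K$ comes from crude estimates, and we report no simulations that would indicate its true size.
The schedule in Theorem~\ref{thm:accel} is tuned to $\kappa$, and we do not prove that its rate is optimal.
Theorem~\ref{thm:exact} requires equal steep eigenvalues, because we prove convergence of the selection radii only in that case.

\subsection*{Future Work: Smaller Populations}
Theorem~\ref{thm:accel}(a) spends about $\kappa^{3/2}$ evaluations, which is more than the order $\kappa$ associated with the $(1+1)$-ES.
A factor of $\sqrt\kappa$ in \eqref{eq:mu} pays for the union bound over all sequences of radii.
A population of size $\mu$ can sustain neutral variance of order $\mu\sigma^2$, and the flattest direction calls for $\sqrt\kappa\,\sigma^2$.
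We therefore hypothesize that Theorem~\ref{thm:main} already holds when $\mu$ exceeds $\sqrt\kappa$ by a polylogarithmic factor.
The acceleration would then cost no additional evaluations, up to logarithms.

\appendix
\section{The Gap between the Two Best Values}\label{sec:gap}
We prove \eqref{eq:gap}. By scaling, take $\sigma=1$.
Let $\phi$ be the standard normal density on $\R^m$, and let $\vec v\in\R^m$ be the first $m$ coordinates of the parent.
Each $U_l$ has distribution function $F(s)=\int_{|\vec w|^2\le s}\phi(\vec w-\vec v)\,\mathrm d\vec w$. Let $f=F'$.
Differentiating with respect to a dilation of the ball, and then applying H\"older's inequality, gives
\[
2sf(s)=\int_{|\vec w|^2\le s}\big(m-\vec w\cdot(\vec w-\vec v)\big)\,\phi(\vec w-\vec v)\,\mathrm d\vec w\le mF(s)+c\sqrt s\,F(s)^{1-1/m}.
\]
Since $F(s)\le cs^{m/2}$, it follows that $f\le cF^{1-2/m}$, uniformly in $\vec v$.
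As $F$ is increasing and $m\ge2$, the density of $\gamma$ at any $u>0$ is
\[
\lambda(\lambda-1)\int_0^\infty f(s)f(s+u)\big(1-F(s+u)\big)^{\lambda-2}\,\mathrm ds
\le c\lambda\int_0^1z^{1-2/m}(\lambda-1)(1-z)^{\lambda-2}\,\mathrm dz\le c\lambda^{2/m}.
\]
The last step is Jensen's inequality for the $\mathrm{Beta}(1,\lambda-1)$ distribution, whose mean is $1/\lambda$.

\end{document}
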